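# Smoothness Determines the Running Time of Multiple Instance Learning with Manifold Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly labeled images and signals often carry one label for a whole continuum of instances. Multiple Instance Learning (MIL) with manifold bags models this situation, and bounded volume and curvature are known to keep its sample complexity small. We ask which geometric properties make it computationally tractable. For halfspaces with margin $\gamma$, the known dimension-free methods take time $\exp(\tilde O(\gamma^{-1/2}))$ even when the bags are analytic curves. We show that a curvature bound does not help, but higher derivatives do. Analytic bags of any fixed dimension are learnable in time $\exp(\mathrm{polylog}(1/\gamma))$ under every distribution. In the statistical query model, a smoothness class is learnable in quasi-polynomial time if and only if it is contained in a Gevrey class. More generally, we identify an effective bag size that governs the logarithm of the running time. For curves, our upper and lower bounds on this logarithm agree up to logarithmic factors at every level of smoothness.

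## 1. Introduction

In Multiple Instance Learning (Dietterich et al., 1997), labels are attached to sets of instances, called *bags*, and record whether some member of the set is positive. Babenko, Verma, Dollár and Belongie (2011) observed that the bags produced by a sliding window or a flexing molecule are low dimensional manifolds. They bounded the generalization error of margin classifiers in terms of volume and curvature, with no reference to the number of instances. Their analysis takes the minimization of empirical error as given. It leaves open whether an algorithm can profit from the manifold structure.

Work on the running time of MIL has concentrated on bags of a finite size $r$. Blum & Kalai (1998) gave efficient algorithms for independent instances. Under arbitrary dependence the problem is as hard as learning DNF formulas (Auer et al., 1997). Sabato & Tishby (2012) reduced it to a one-sided form of agnostic learning, and Goel & Klivans (2019) handled halfspaces with margin $\gamma$ in time exponential in $1/\gamma$. Since the negative bags form an intersection of $r$ halfspaces, one can also use the two methods of Klivans & Servedio (2008). Up to logarithmic factors in the exponent, these take time $\exp(r)$ and $\exp(\gamma^{-1/2})$. Recent algorithms for such intersections (Patel & Vempala, 2026; Alman et al., 2026) are instead exponential in the square root of the ambient dimension.

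To use any of these methods on a manifold, one must first discretize it. Suppose a window slides over a short, smoothed audio clip, so that the bag is an analytic curve. Even a circle needs about $\gamma^{-1/2}$ points if the maximum of every linear function is to be preserved within $\gamma$. Both bounds of Klivans & Servedio then become $\exp(\tilde O(\gamma^{-1/2}))$, which is no better than for a bag with no structure.

In this work we show that the cost for such bags is only quasi-polynomial. We attach to each smoothness class an *effective bag size* $G$, which for band-limited signals is the Nyquist count. A kernel perceptron learns the class in time $\exp(\tilde O(G))$ under every distribution. We prove statistical query lower bounds that nearly match this for all curves, and for all classes of infinitely smooth bags in any fixed dimension. Finally, we show that an unordered, slightly noisy sample from each bag is all that the learner needs.

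The main step is to decide whether a polynomial is somewhere positive on a cube, using a rational function of its coefficients whose degree is polylogarithmic in the margin. We borrow the rational approximation of the sign function from Newman (1964), and its use for combining halfspaces from Beigel et al. (1995) and Klivans et al. (2004). Deforming a polynomial by high powers and counting its real critical points with Hermite's quadratic form are standard in real algebraic geometry (Basu et al., 2006). Approximating maxima of smooth families by piecewise algebraic functions goes back to Yomdin (see Yomdin, 2005). Our contribution is to apply Newman's function to the Hermite *matrix*, with control of its conditioning that is uniform over all inputs. This combines a continuum of halfspaces at polylogarithmic cost.

## 2. Problem Formulation and Analysis

Instances lie in the unit ball of $\mathbb R^N$, and bags have intrinsic dimension $n$. We treat $n$ as fixed: unless stated otherwise, constants depend on $n$ only. Logarithms are to base 2.

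### 2.1. Smoothness Basics

A *smoothness profile* is a nondecreasing sequence $\lambda=(\lambda_1,\lambda_2,\dots)$ in $[1,\infty]$ with $\lambda_1<\infty$. A *$\lambda$-chart* is a map $b$ from $[0,1]^n$ to the unit ball such that, whenever $\lambda_k<\infty$, the map is $C^k$ and
$$\|\partial^\alpha b\|\le\lambda_k^{\,k}\qquad\text{for all }|\alpha|=k .$$
A curvature bound corresponds to controlling $\lambda_1$ and $\lambda_2$ only. Analytic charts have $\lambda_k=O(k)$. We call the profile *Gevrey* if $\lambda_k\le Ck^s$ for some $C,s$ and all $k$.

**Definition 1** *A bag belongs to class $(V,n,\lambda)$ if it is the union of the images of $V$ $\lambda$-charts. The resolution and the effective bag size of the class at scale $\gamma\in(0,1]$ are*
$$R(\gamma)=\inf_{k\ge1}\lambda_k\,\gamma^{-1/k},\qquad G=V\,R(\gamma)^n .$$

The number of charts plays the role of volume. We write $\tilde O$ and $\tilde\Theta$ to hide powers of $\log(V\lambda_1/\gamma)$. All proofs appear in the Appendix.

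### 2.2. Learning Efficiently with Manifold Bags

Fix $0<\gamma\le1/4$. We assume that there is an unknown $w$ with $\|w\|\le1$ such that every bag $b$ and its label $y\in\{\pm1\}$ satisfy
$$y\cdot\max_{x\in b}\langle w,x\rangle\ \ge\ \gamma. \tag{1}$$
A bias can be included through a constant coordinate. The margin applies to bags only, so a positive bag may cross the hyperplane any number of times. The distribution of bags is arbitrary. The learner may evaluate the charts of a bag and may output any bag classifier. Time is measured in arithmetic operations.

Our lower bounds are in the statistical query (SQ) model (Kearns, 1998). Here the learner asks for expectations of $[-1,1]$-valued functions of the labeled bag, and receives them within a tolerance $\sigma\le1$. A query may depend on the entire bag and its charts. A learner making $q\ge1$ queries has *complexity* $q/\sigma^2$. It must reach error at most $1/4$, with probability at least $2/3$, under every distribution satisfying (1). Let $\mathrm{SQ}(\gamma)$ be the infimum of this complexity for class $(V,n,\lambda)$ in dimension $N=n+\lceil1/\gamma\rceil$.

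#### 2.2.1. Learning is Hard for Arbitrarily Flat Manifold Bags

We first consider the hypotheses used by Babenko et al. (2011). A manifold has condition number at most $1/\tau$ if normals of length less than $\tau$ at distinct points never meet.

**Theorem 2** *For every $n\ge1$, $V_0>0$ and $\tau<\infty$ there is $c>0$ such that the following holds for all small $\gamma$. Every SQ learner for bags that are embedded $n$-manifolds of volume at most $V_0$ and condition number at most $1/\tau$ has complexity at least $\exp(c\gamma^{-1/2})$.*

Thus no curvature bound improves on discretization. The hard bags are parabolas carrying a ripple of height about $\gamma$ and frequency about $\gamma^{-1/2}$. Such a ripple has a bounded second derivative but a large third derivative, which suggests looking further along the profile.

#### 2.2.2. Learning with Higher-Order Smoothness

The following is our main result.

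**Theorem 3** *For class $(V,n,\lambda)$ there is a deterministic online learner that queries $O(G\log^n(1/\gamma))$ instances from each bag. On any sequence of bags satisfying (1), it makes at most*
$$M=\exp\!\Big(O\big(G\,\log^{4n+6}(G/\gamma)\big)\Big)$$
*mistakes, and it uses time $\mathrm{poly}(M,N)$ per bag.*

The standard online-to-batch conversion (Littlestone, 1989) gives a PAC learner with running time $\mathrm{poly}(M,N,1/\epsilon,\log(1/\delta))$. For analytic bags, $G=O(V\log^n(1/\gamma))$.

The learner is simple. It reads instances $x_1,\dots,x_\rho$ at fixed parameter values and runs the perceptron with the kernel
$$\Big(1+\sum_{i=1}^{\rho}\langle x_i,x_i'\rangle\Big)^{c} \tag{2}$$
for a suitable degree $c$. It succeeds even though a positive bag may have no positive instance among those queried. Only inner products are used, so the result also covers kernel classifiers on instances, with smoothness measured in feature space.

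#### 2.2.3. The Dependence on Smoothness is Necessary

**Theorem 4** *Let $\kappa=\log G/\log(1/\gamma)$. For every class $(V,n,\lambda)$:*

*(a)* $\ \log\mathrm{SQ}(\gamma)\ge\Omega\big(G^{1/(1+2\kappa)}\big)-O(1)$;

*(b)* $\ \log\mathrm{SQ}(\gamma)\ge\Omega\big(\min\{VR(\gamma),\gamma^{-1/2}\}\big)-O(1)$;

*(c)* $\ \log\mathrm{SQ}(\gamma)\le\tilde O\big(\min\{G,\gamma^{-1/2}\}\big)$.

For curves we have $G=VR(\gamma)$, so (b) and (c) match for every profile and every $V$. In any dimension, if $V$ is fixed and all $\lambda_k$ are finite, then $\kappa\to0$ as $\gamma\to0$. In that case $\log\mathrm{SQ}(\gamma)$ lies between $\Omega(G^{1-o(1)})-O(1)$ and $\tilde O(G)$.

We also obtain a characterization of quasi-polynomial learnability, together with evidence for it outside the SQ model.

**Corollary 5** *Fix $V$, $n$ and $\lambda$.*

*(i) If $\lambda$ is Gevrey, the class is PAC learnable in time $\exp(\mathrm{polylog}(1/\gamma))\cdot\mathrm{poly}(N,1/\epsilon,\log(1/\delta))$, and $\mathrm{SQ}(\gamma)$ is quasi-polynomial in $1/\gamma$.*

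*(ii) Otherwise $\mathrm{SQ}(\gamma)$ is not quasi-polynomially bounded. Moreover, any PAC learner running in time quasi-polynomial in $N/\gamma$ at fixed accuracy and confidence would, for each $\zeta>0$ and infinitely many $r$, learn $r$-term DNF formulas on $r$ variables in time $\exp(r^\zeta)$.*

For comparison, the algorithm of Klivans & Servedio (2004) learns such formulas in time $\exp(r^{1/3}\,\mathrm{polylog}\,r)$.

### 2.3. Learning from Unordered Instances

Theorem 3 uses the parametrization of each bag. In the query model of Babenko et al. (2011), the learner sees only a set of sampled instances. Nearly the same bound holds in that setting. Let $\ell_0=\lceil\log(1/\gamma)\rceil$.

**Theorem 6** *Suppose each bag of class $(V,n,\lambda)$ is presented as an unordered set $Z$ of at most $\rho$ points of the unit ball, within Hausdorff distance $\gamma/(16\ell_0^n)$ of the bag. Under (1), Algorithm 1 makes at most $M=\exp(O(G\log^{4n+7}(G\rho/\gamma)))$ mistakes and uses time $\mathrm{poly}(M,N)$ per bag.*

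By the coupon collector bound, $\mathrm{poly}(V\lambda_1/\gamma)\log(2/\delta)$ instances drawn at uniformly random charts and parameters form such a set with probability at least $1-\delta$.

#### 2.3.1. Patch Fitting

A *patch* of order $\ell$ is a polynomial map on $[0,1]^n$, of degree less than $\ell$ in each variable, whose values at the $\ell^n$ tensor Chebyshev nodes lie in the unit ball. We call these values its *control points*. The label depends on the bag only as a set, so the learner is free to choose its own parametrization by patches.

> **Algorithm 1** Patch Perceptron (one round)
>
> **Input:** instance set $Z$; parameters $\ell$, $G''$ and $c$, as set in Appendix A.5
>
> 1. List all patches of order $\ell$ with control points in $Z$. Compute a $(\gamma/16)$-net of the image of each.
> 2. Keep the patches whose net points all lie within $\gamma/4$ of $Z$.
> 3. Say that a patch covers the points of $Z$ within $\gamma/4$ of its net. Cover $Z$ greedily, and repeat patches until there are exactly $G''$.
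> 4. Pass the list of control points to the perceptron with kernel (2).

## 3. Examples

The table lists bounds on $\log\mathrm{SQ}(\gamma)$ for $V=1$, omitting constants. Each upper bound also holds for the logarithm of the running time, apart from a polynomial factor in $N$. By $C^k$ we mean the profile with $\lambda_1=\dots=\lambda_k=1$ and $\lambda_{k+1}=\infty$, for fixed $k\ge2$.

| Bags | Lower bound | Upper bound |
|---|---|---|
| $C^2$, any $n$ | $\gamma^{-1/2}$ | $\tilde O(\gamma^{-1/2})$ |
| $C^k$, $n=1$ | $\gamma^{-1/k}$ | $\tilde O(\gamma^{-1/k})$ |
| $C^k$, any $n$ | $\gamma^{-n/(k+2n)}$ | $\tilde O(\gamma^{-\min\{n/k,\,1/2\}})$ |
| analytic ($\lambda_k=k$) | $\log^{n+1}(1/\gamma)$ | $\log^{5n+6}(1/\gamma)$ |
| band-limited ($\lambda_k=\omega$) | $\min\{\omega^n,\gamma^{-1/2}\}$ | $\tilde O(\min\{\omega^n,\gamma^{-1/2}\})$ |

The last two lower bounds are proved at the end of Appendix A.3. The other entries follow from Theorems 3 and 4.

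The last row describes sliding windows. Apply a bank of linear filters to a signal on $\mathbb R^n$ with spectrum in $[-\omega,\omega]^n$, where $\omega\ge1$, and suppose the response vector always has norm at most one. By Bernstein's inequality, the responses over a unit cube form a chart with $\lambda_k=\omega$. Up to logarithmic factors in the exponent, max-pooling over all real shifts is therefore no harder to learn than a finite bag whose size is the Nyquist count.

## 4. Conclusion

Volume and curvature control the number of labels needed for manifold bags, but they do not make learning tractable. The running time is governed by the growth of all the derivatives, through the effective size $G$, and the Gevrey classes mark the boundary of quasi-polynomial SQ learning.

Some gaps remain. For $C^k$ bags with $n\ge2$ and $k\ge3$, we determine the exponent of $1/\gamma$ only within a factor of two, although this factor tends to one as $k/n$ grows. For analytic bags, the power of the logarithm lies between $n+1$ and $5n+6$. These powers are large, and we make no claim of practical efficiency.

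## A. Appendix: Proofs

### A.1. Proof of Theorem 2

All our SQ lower bounds encode parities. For $S\subseteq[K]$ and $\xi\in\{0,1\}^K$, let $y_S(\xi)=1$ if $\sum_{i\in S}\xi_i$ is odd, and $y_S(\xi)=-1$ otherwise.

**Fact 7 [parities; see Blum et al., 1994]** *Let $\xi$ be uniform, let the bag be a function of $\xi$ alone, and let the label be $y_S(\xi)$. An SQ learner that succeeds for each of $F$ distinct sets $S$ has complexity at least $2F/3-4$.*

*Proof.* Write a query as $\phi_0(\xi)+y\phi_1(\xi)$ with $|\phi_1|\le1$, and answer $\mathbb E\phi_0$. The parities are orthonormal, so this answer is valid for all but $\sigma^{-2}$ sets $S$. The final hypothesis has error at most $1/4$ for at most four sets. For a random target, the success probability is therefore at most $(q\sigma^{-2}+4)/F$. ∎

We express an interval by a quadratic inequality and lift it to a halfspace, as Tiegel (2024) does for finite intersections. See also Klivans & Sherstov (2007) for SQ bounds on such intersections, and Kiani et al. (2024) for hardness on a single data manifold of bounded curvature.

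Put $s=\mathbf 1_S/\sqrt K$, $\hat\xi=\xi/\sqrt K$ and $u=\langle s,\hat\xi\rangle\in[0,1]$. The label is positive exactly when the integer $Ku$ is odd. For $\psi\in[0,1]$ and $|\beta|\le1$, define
$$w_S=\frac{(s\otimes s,\ s,\ 1)}{\sqrt3},\qquad x(\psi,\beta)=(-\hat\xi\otimes\hat\xi,\ 2\psi\hat\xi,\ \beta-\psi^2).$$
Then $\|w_S\|\le1$, $\|x(\psi,\beta)\|\le3$, and
$$\sqrt3\,\langle w_S,x(\psi,\beta)\rangle=\beta-(u-\psi)^2. \tag{3}$$
Whenever we append coordinates to a bag, we pad $w_S$ with zeros. Every parity construction below has $3K^2\le1/\gamma$, so it fits in dimension $n+\lceil1/\gamma\rceil$.

Let $a=9K^2\gamma$, and consider the curve
$$\Gamma(\psi)=a\,x\Big(\psi,\,-\frac{\cos(\pi K\psi)}{5K^2}\Big),\qquad\psi\in[0,1].$$
If $Ku$ is odd, the right side of (3) equals $1/(5K^2)$ at $\psi=u$. If $Ku$ is even, put $h=K(\psi-u)$. For every $\psi$, the right side is then
$$K^{-2}\Big(-\tfrac15\cos\pi h-h^2\Big)\le K^{-2}\Big(-\tfrac15+\tfrac{\pi^2}{10}h^2-h^2\Big)\le-\frac1{5K^2}.$$
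Since $9\ge5\sqrt3$, the curve $\Gamma$ satisfies (1) with label $y_S(\xi)$. Differentiating gives $\|\Gamma'\|\le4a$ and $\|\Gamma''\|\le4a$.

Now take $b(t)=(\Gamma(t_1),\delta t)$ for $t\in[0,1]^n$. This is an embedding, with $\|b(t)-b(t')\|\ge\delta\|t-t'\|$. Its norm is at most $3a+\delta\sqrt n$, and its volume is at most $(\delta+4a)\delta^{n-1}$.

Let $x\ne x'$ be points of the bag. By Taylor's theorem, $x'$ is within $2a\delta^{-2}\|x-x'\|^2$ of the tangent plane at $x$. Suppose that normals meet, so $x+\nu=x'+\nu'$ with $\|\nu\|\ge\|\nu'\|$. Then
$$\|x'-x\|^2\le2\langle x'-x,\nu\rangle\le4a\delta^{-2}\|\nu\|\,\|x'-x\|^2,$$
and hence $\|\nu\|\ge\delta^2/(4a)$.

We can therefore choose $\delta$, and then $a_0>0$, depending only on $n,V_0,\tau$, so that all the geometric requirements hold when $a\le a_0$. Take $K=\lfloor\sqrt{a_0/(9\gamma)}\rfloor$ and apply Fact 7 with $F=2^K$. ∎

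### A.2. Proof of Theorem 3

The *weight* of a polynomial is the sum of the absolute values of its coefficients. Weight is subadditive and submultiplicative. A polynomial has *size* $c\ge1$ if its degree is at most $c$ and its weight is at most $2^c$. A function has *cost* $c$ if it equals $P/Q$, where $P$ and $Q$ have size $c$ and $Q\ge1$ at every real point. We take sizes and costs to be integers.

We use three standard facts.

**Fact 8 [interpolation; see Rivlin, 1990]** *Let $(e_\nu)$ be the Lagrange basis for the $\ell^n$ tensor Chebyshev nodes in $[0,1]^n$. Then $\sum_\nu|e_\nu(t)|\le\ell^n$ on the cube. Expanding in shifted Chebyshev polynomials shows that each $e_\nu$ has weight $2^{O(\ell)}$.*

**Fact 9 [Hermite's form; Pedersen et al., 1993]** *Let $I\subset\mathbb R[z_1,\dots,z_n]$ be an ideal whose quotient has a finite basis $(m_\alpha)$, and let $g$ be a polynomial. Let $H_g$ be the symmetric matrix whose $(\alpha,\beta)$ entry is the trace of multiplication by $g\,m_\alpha m_\beta$ on the quotient. The number of positive eigenvalues of $H_g$ minus the number of negative ones, called its signature, equals $\sum_z\operatorname{sign}g(z)$. The sum is over the distinct real zeros of $I$.*

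**Fact 10 [perceptron; Novikoff, 1962; Blum et al., 1998; Feldman et al., 2017]** *Suppose that all examples $(\Phi,y)$ satisfy $\Phi\in\mathbb R^{N'}$, $\|\Phi\|\le A$ and $y\langle u,\Phi\rangle\ge1$. Then the perceptron makes at most $A^2\|u\|^2$ mistakes. Error $1/4$ can also be reached with SQ complexity $\mathrm{poly}(N',A\|u\|)$.*

**Lemma 11** *Represent each bag by points $x_1,\dots,x_\rho$ of the unit ball, and let $v_i=\langle w,x_i\rangle$. Suppose that one polynomial $P$ of size $c$ satisfies $yP(v)\ge1$ for every bag. Then the perceptron with kernel (2) makes at most $4^c(1+\rho)^c$ mistakes, and the SQ complexity is $(2\rho N)^{O(c)}$.*

*Proof.* The kernel has feature map $\Phi=(1,x_1,\dots,x_\rho)^{\otimes c}$, with $\|\Phi\|^2\le(1+\rho)^c$. Each monomial in $v$ of degree at most $c$ is the inner product of $\Phi$ with a tensor product of vectors of norm at most one. Thus $P(v)=\langle u,\Phi\rangle$ with $\|u\|\le2^c$, and Fact 10 applies. ∎

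**Lemma 12** *Let $S:\mathbb R\to\mathbb R$ have cost $c'$.*

*(i) If $F_1,\dots,F_m$ have cost $c$ and $|a_i|\le2m$ for $0\le i\le m$, then $a_0+\sum_ia_iF_i$ has cost $O(mc)$.*

*(ii) If $F$ has cost $c$, then $S\circ F$ has cost $O(cc')$.*

*(iii) If $H$ is a symmetric $m\times m$ matrix of polynomials of size $c$, then $\operatorname{Tr}S(H)$ has cost $O(mc'(c+\log m))$.*

*Proof.* For (i), multiply the denominators. For the other parts write $S=A/E$. For (ii), if $F=P/Q$, use the numerator $Q^{c'}A(P/Q)$ and the denominator $Q^{c'}E(P/Q)\ge1$.

For (iii), the entries of $A(H)$ and $E(H)$ have size $O(c'(c+\log m))$, and
$$\operatorname{Tr}S(H)=\frac{\operatorname{Tr}\big(A(H)\operatorname{adj}E(H)\big)}{\det E(H)}.$$
The numerator and denominator are signed sums of at most $m\cdot m!$ products of $m$ entries. The eigenvalues of $H$ are real, so $\det E(H)\ge1$. ∎

**Lemma 13 [after Newman, 1964]** *For integers $B,s\ge1$ there is a function $S_{B,s}:\mathbb R\to[-1,1]$ of cost $O(sB^2)$ such that $|S_{B,s}(x)-\operatorname{sign}x|\le2\cdot9^{-s}$ whenever $2^{-B}\le|x|\le2^B$.*

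*Proof.* Define
$$U(x)=\prod_{j=-B}^B(1+2^jx)^{2s},\qquad S_{B,s}(x)=\frac{U(x)-U(-x)}{U(x)+U(-x)}.$$
The polynomial $U$ is nonnegative, has size $O(sB^2)$, and satisfies $U(|x|)\ge1$. For $x\in[2^{-B},2^B]$, some factor has $2^jx\in[1,2]$, so $U(-x)/U(x)\le9^{-s}$. Negative $x$ follow because $S_{B,s}$ is odd. ∎

The next lemma is the core of the proof. For $v\in\mathbb R^{\ell^n}$, write $p_v=\sum_\nu v_\nu e_\nu$.

**Lemma 14** *Let $\ell\ge1$ and $0<\gamma\le1/2$. There is a function $F:\mathbb R^{\ell^n}\to[-1,1]$ of cost $O((\ell+\log(1/\gamma))^{4n+4})$ such that, for all $v\in[-1,1]^{\ell^n}$ and $y\in\{\pm1\}$,*
$$y\max_{t\in[0,1]^n}p_v(t)\ge\gamma\quad\Longrightarrow\quad yF(v)\ge\tfrac12 .$$

*Proof.* **Step 1: reduction to counting critical points.** Let $T_3(x)=4x^3-3x$ and $\varphi(z)=(1+T_3(3z/4))/2$. This cubic maps both $[-\frac23,\frac23]$ and $[-\frac43,\frac43]$ onto $[0,1]$. Put
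$$q(z)=p_v(\varphi(z_1),\dots,\varphi(z_n)).$$
As a polynomial in $(v,z)$, it is linear in $v$, has degree at most $\ell'=3n\ell$ in $z$, and has weight at most $W=2^{O(\ell)}$.

Choose an even integer $L=\Theta(\ell+\log(1/\gamma))$ such that
$$d:=L-1\ge2\ell',\qquad n(2/3)^L\le\gamma/4,\qquad(4/3)^{L-\ell'}\ge L(W+2).$$
For $0\le\eta\le\eta_0:=\gamma/(8n)$, define
$$f(z)=q(z)+\eta\sum_iz_i-\frac1L\sum_iz_i^L-\eta^2 .$$

When $\|z\|_\infty\le4/3$, the terms containing $\eta$ total at most $\gamma/4$ in absolute value. When $X=\|z\|_\infty>4/3$,
$$f(z)\le(W+1)X^{\ell'}-X^L/L\le-X^{\ell'}.$$
So if $\max p_v\le-\gamma$, then $f<0$ on all of $\mathbb R^n$. If $\max p_v\ge\gamma$, then $f\ge\gamma/2$ somewhere in $[-\frac23,\frac23]^n$, and $f$ attains a positive global maximum at a critical point. Hence the quantity
$$J=\sum_{z\in\mathbb R^n:\ \nabla f(z)=0}\big(1+\operatorname{sign}f(z)\big)$$
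is $0$ in the negative case and at least $2$ in the positive case. This holds for every $\eta\in[0,\eta_0]$. Step 2 shows that the sum is finite.

**Step 2: $J$ is the signature of a matrix of small polynomials.** The critical equations are
$$z_i^d=\eta+\partial_iq(z),\qquad i=1,\dots,n. \tag{4}$$
In a graded order, their leading monomials $z_i^d$ are pairwise coprime. They thus form a Gröbner basis for every value of $(v,\eta)$. The quotient has the basis $z^\alpha$, $\alpha\in\{0,\dots,d-1\}^n$, with $D=d^n$ elements. By Fact 9, $J$ is the signature of the $2D\times2D$ matrix $H=H_1\oplus H_f$.

For $g\in\{1,f\}$, the $(\alpha,\beta)$ entry of $H_g$ is computed as follows. Reduce $g\,z^{\alpha+\beta+\mu}$ by (4), take the coefficient of $z^\mu$, and sum over the basis monomials $z^\mu$.

The polynomial being reduced has degree at most $(3n+1)d$ in $z$. In each round, apply one substitution from (4) to every unreduced monomial. This lowers its degree in $z$ by at least $d/2$, so $6n+2$ rounds suffice. A round multiplies the weight by at most $\ell'W+1$ and raises the degree in $(v,\eta)$ by at most one. The entries of $H$ are therefore polynomials in $(v,\eta)$ of size $O(L)$.

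**Step 3: the leading coefficient of $\det H$ in $\eta$ does not depend on $v$.** Assign grade $1$ to each $z_i$, grade $d$ to $\eta$, and grade $0$ to $v$. In a substitution from (4), the term $\eta$ preserves the grade, and every term of $\partial_iq$ lowers it. The only term of $f$ with the top grade $2d$ is $-\eta^2$, since all its other terms have grade at most $d+1$.

Let $H^0$ be the matrix $H_1$ in the case $q=0$. By the preceding remarks:

- the $(\alpha,\beta)$ entry of $H_1$ has grade at most $|\alpha|+|\beta|$, and its part of exactly that grade is $H^0_{\alpha\beta}$;
- the $(\alpha,\beta)$ entry of $H_f$ has grade at most $|\alpha|+|\beta|+2d$, and its part of exactly that grade is $-\eta^2H^0_{\alpha\beta}$.

Along any permutation these grade bounds have the same sum. Expanding the determinants thus gives
$$\det H=(-\eta^2)^D(\det H^0)^2+\text{terms of lower grade}.$$

For $q=0$ the relations are $z_i^d=\eta$. Hence $H^0_{\alpha\beta}=D\,\eta^{(|\alpha|+|\beta|)/d}$ if $\alpha_i+\beta_i\in\{0,d\}$ for all $i$, and $H^0_{\alpha\beta}=0$ otherwise. Each row and column has exactly one nonzero entry, so $\det H^0=\pm D^D\eta^j$ for some $j\le nD$.

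It follows that, for every $v$, the determinant $\det H$ is a polynomial in $\eta$ of degree at most $D_1=(2n+2)D$, whose leading coefficient has absolute value at least one.

**Step 4: most points of a fixed grid are well conditioned.** Let $m=8D_1$, $\delta=\eta_0/m$, and $\eta_j=j\delta$ for $1\le j\le m$. Fix $v\in[-1,1]^{\ell^n}$. Each complex root of $\det H(v,\cdot)$ is at distance less than $\delta/2$ from at most one $\eta_j$. So at least $7m/8$ of the indices $j$ satisfy
$$|\det H(v,\eta_j)|\ge(\delta/2)^{D_1}=2^{-O(DL)}.$$
Call these indices *good*.

Step 2 gives $\|H(v,\eta_j)\|\le2^{O(L)}$. Hence there is an integer $B=O(DL)$, independent of $v$, such that for good $j$ all eigenvalues of $H(v,\eta_j)$ have absolute value in $[2^{-B},2^B]$.

**Step 5: voting.** Choose $s=O(\log D)$ with $4D\cdot9^{-s}\le1/2$, and let $B'=\lceil\log(2D+1)\rceil$. Define
$$J_j(v)=\operatorname{Tr}S_{B,s}\big(H(v,\eta_j)\big),\qquad F(v)=\frac1m\sum_{j=1}^mS_{B',2}\big(J_j(v)-1\big).$$
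For good $j$, the value $J_j$ is within $1/2$ of the signature of $H(v,\eta_j)$. By Step 1, $\frac12\le y(J_j-1)\le2D+1$. Every summand of $F$ lies in $[-1,1]$, whether or not $j$ is good. Therefore
$$yF(v)\ge\tfrac78\cdot\tfrac{79}{81}-\tfrac18>\tfrac12 .$$

By Lemmas 12 and 13, each $J_j$ has cost $O(D\cdot sB^2\cdot L)=O(D^3L^3\log D)$. Thus $F$ has cost $O(D^4L^3\log^3D)=O(L^{4n+4})$. ∎

**Lemma 15** *Let $\ell\le\ell_0$. Suppose each bag is presented as the control points of $m$ patches of order $\ell$, whose union is within Hausdorff distance $\gamma/2$ of the bag. Then the hypothesis of Lemma 11 holds with $\rho=m\ell^n$ and $c=O(m\log(2m)\log^{4n+4}(1/\gamma))$. In particular, the perceptron makes $\exp(O(m\log^{4n+6}(m/\gamma)))$ mistakes.*

*Proof.* Along patch $i$, the function $\langle w,\cdot\rangle$ equals $p_{v^i}$, where $v^i\in[-1,1]^{\ell^n}$ lists its values at the control points. For a negative bag, every $p_{v^i}$ has maximum at most $-\gamma/2$. For a positive bag, some $p_{v^i}$ has maximum at least $\gamma/2$.

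Take $F$ from Lemma 14 at margin $\gamma/2$, and choose $s=O(\log2m)$ with $9^s\ge4m$. Put
$$U_i=\tfrac12\big(1+S_{1,s}(F(v^i))\big)\in[0,1].$$
For a negative bag, every $U_i\le1/(4m)$. For a positive bag, some $U_i\ge3/4$. In both cases $y(4\sum_iU_i-2)\ge1$.

By Lemma 12, $4\sum_iU_i-2=P/Q$, where $P$ has the stated size and $Q\ge1$. Hence $yP\ge1$. ∎

**Lemma 16** *There is $\ell\le\ell_0$ and a partition of the $V$ parameter cubes into $G'=O(G)$ subcubes, both depending only on the class and $\gamma$, with the following property. On each subcube, every $\lambda$-chart is uniformly within $\gamma/16$ of its interpolating patch of order $\ell$.*

*Proof.* Write $R=R(\gamma)$. For $k>\ell_0$ we have $\lambda_{\ell_0}\gamma^{-1/\ell_0}\le2\lambda_k\gamma^{-1/k}$. So some $\ell\le\ell_0$ satisfies $\lambda_\ell^\ell\le\gamma(2R)^\ell$.

Use subcubes of side $h=1/\lceil2^{n+6}nR\rceil$. On each of them, a Taylor polynomial of degree less than $\ell$ has error at most
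$$\lambda_\ell^\ell(nh)^\ell\le\gamma\,2^{-(n+5)\ell}.$$
Interpolation reproduces this polynomial. By Fact 8, the interpolation error is larger by a factor of at most $1+\ell^n\le2^{n\ell}$. ∎

To prove Theorem 3, query the Chebyshev nodes of each subcube and apply Lemma 15 with $m=G'$. The kernel perceptron stores one list of instances per mistake, which gives the time bound. ∎

### A.3. Proof of Theorem 4

We first show that finite bags can be simulated by smooth ones.

**Lemma 17** *Let $0<a\le1$ and $1\le r\le V(R(a)/19)^n$. From points $x_1,\dots,x_r$ in the unit ball of $\mathbb R^N$, one can explicitly construct a bag $b\subset\mathbb R^{N+n}$ of class $(V,n,\lambda)$, with embedded charts, such that for all $w$,*
$$\max_{x\in b}\langle(w,0),x\rangle=\frac a2\max_j\langle w,x_j\rangle .$$

*Proof.* Let $m$ be the least odd positive integer with $Vm^n\ge r$. Either $m=1$, or $m\le3(m-2)<3R(a)/19$. In the second case $2\pi m\le R(a)$.

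Let $\Delta(t)=\frac1m\sum_{|j|<m/2}e^{2\pi\mathrm ijt}$. This real function equals $1$ at $0$ and vanishes at the other multiples of $1/m$ modulo one. Its square has frequencies less than $m$ and mean $1/m$. Hence $\sum_{\mu=0}^{m-1}\Delta(t-\mu/m)^2=1$ for all $t$.

Arrange the points, with repetitions, as $x_{i,\mu}$ for $i\le V$ and $\mu\in\{0,\dots,m-1\}^n$. Define
$$b_i(t)=\Big(\frac a2\sum_\mu x_{i,\mu}\prod_{j=1}^n\Delta(t_j-\mu_j/m)^2,\ \ \frac t{4\sqrt n}\Big).$$
The sum is a convex combination of the points, and it equals $x_{i,\mu}$ at $t=\mu/m$. This proves the identity.

If $m=1$, the first block is constant. Otherwise, apply Bernstein's inequality to its inner product with each unit vector. This bounds its derivatives of order $k$ by $\frac a2(2\pi m)^k\le\frac a2R(a)^k\le\frac12\lambda_k^k$. The second block contributes at most $1/4$ to the norm and to each derivative. ∎

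Now let $r\le K$ and $|S|\le r$. Form the finite bag with instances $\frac13x(j/K,1/(2K^2))$ for odd $j\le r$. By (3), it has label $y_S(\xi)$ and margin at least $1/(11K^2)$. Lemma 17 and Fact 7 give
$$\mathrm{SQ}(\gamma)\ge\frac23\sum_{i\le r}\binom Ki-4\quad\text{whenever }\ 22K^2\gamma\le a\le1\ \text{ and }\ r\le V\Big(\frac{R(a)}{19}\Big)^n. \tag{5}$$
In the arguments below, the claimed bound is trivial if the chosen $K$ is zero.

**Part (a).** Let $\theta=1/(1+2\kappa)$, $a=\gamma^\theta$ and $r=K=\lfloor19^{-n}G^\theta\rfloor$. Since $G=\gamma^{-\kappa}$, we have $22K^2\gamma\le\gamma^{1-2\kappa\theta}=a$. Since $\lambda_k\ge1$, we have $R(\gamma^\theta)\ge R(\gamma)^\theta$, and so $V(R(a)/19)^n\ge r$. Then (5) gives $\mathrm{SQ}(\gamma)\ge\frac23\,2^K-4$.

**Part (b).** Let $K=\lfloor\min\{VR(\gamma)/13,\ \gamma^{-1/2}/12\}\rfloor$. Take the curve $\Gamma$ from Appendix A.1, for which now $a=9K^2\gamma\le1/16$. Use the charts
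$$b_i(t)=\Big(\Gamma\Big(\frac{i-1+t_1}V\Big),\ \frac t{4\sqrt n}\Big),\qquad i=1,\dots,V.$$
They lie in the unit ball. In a derivative of order $k\ge1$, the quadratic part of $\Gamma$ contributes at most $3/16$, and the last block at most $1/4$. The cosine contributes at most
$$\tfrac95\gamma(\pi K/V)^k\le\tfrac95\gamma\big(R(\gamma)/4\big)^k\le\tfrac9{20}\lambda_k^k .$$
These sum to less than $\lambda_k^k$, so the bag belongs to the class. Fact 7 applies with $F=2^K$.

**Part (c).** Lemmas 11, 15 and 16 give $\log\mathrm{SQ}(\gamma)=O(G\log^{4n+6}(G/\gamma))$. This is $\tilde O(G)$ because $G\le V(\lambda_1/\gamma)^n$.

The other bound is the Chebyshev argument of Klivans & Servedio (2008). Query a grid of $\rho=O(V(\lambda_1/\gamma)^n)$ instances that forms a $(\gamma/2)$-net of the bag. For a negative bag all $v_i\in[-1,0]$, and for a positive bag some $v_i\ge\gamma/2$. The Chebyshev polynomial $T_d$ is bounded by one on $[0,1]$, and is at least $\frac12(1+\sqrt\gamma)^d$ on $[1+\gamma/2,\infty)$. So for some $d=O(\gamma^{-1/2}\log2\rho)$, the polynomial
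$$P(v)=\sum_iT_d(1+v_i)^2-\rho-1$$
has size $O(d)$ and satisfies $yP\ge1$. Lemma 11 completes the proof. ∎

**The last two rows of the table.** If $\lambda_k=k$, then $R(a)\ge\ln(1/a)$. Apply (5) with $a=\sqrt\gamma$, $K=\lfloor\gamma^{-1/4}/5\rfloor$ and $r=\lfloor(\ln(1/a)/19)^n\rfloor$. Since $\binom Kr\ge(K/r)^r$, we get $\log\mathrm{SQ}(\gamma)=\Omega(\log^{n+1}(1/\gamma))$ for small $\gamma$.

If $\lambda_k=\omega$, then $R\equiv\omega$. Apply (5) with $a=1$ and $r=K=\lfloor\min\{(\omega/19)^n,(22\gamma)^{-1/2}\}\rfloor$.

### A.4. Proof of Corollary 5

We claim that $\lambda$ is Gevrey if and only if, for some $C$, we have $R(\gamma)\le\log^C(1/\gamma)$ for all small $\gamma$. The forward direction follows from $R(\gamma)\le2\lambda_{\ell_0}$. For the converse, take $\gamma=2^{-j^2}$. Some $k$ satisfies $\lambda_k2^{j^2/k}\le2j^{2C}$. For large $j$ this forces $k\ge j$, so $\lambda_j\le\lambda_k\le2j^{2C}$.

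Part (i) now follows from Theorems 3 and 4(c). The first assertion of (ii) follows from Theorem 4(b).

For the second assertion, we place one term in each block of coordinates, in the spirit of Auer et al. (1997). Describe term $j$ of a DNF formula on $\xi\in\{\pm1\}^r$ by a vector $c_j\in\{0,\pm1\}^r$. The number $\langle c_j,\xi\rangle+1-\|c_j\|_1$ equals $1$ if the term holds, and is at most $-1$ otherwise.

Let $w$ be the concatenation of the blocks $(c_j,1-\|c_j\|_1)/(2r^{3/2})$. Let $x_j$ equal $(\xi,1)/(2\sqrt r)$ in block $j$ and zero elsewhere. The finite bag $\{x_1,\dots,x_r\}$ is labeled by the formula, with margin $1/(4r^2)$.

Suppose $\lambda$ is not Gevrey, and fix any $C$. By the claim, there are arbitrarily small $a_0$ with $R(a_0)\ge\log^C(1/a_0)$. Set $r=\lfloor\log^C(1/a_0)/19\rfloor$ and $a=2^{-(38r)^{1/C}}$. Then $a\le a_0$, so $R(a)\ge19r$.

Lemma 17 turns DNF examples into bags of the class, with margin $\gamma=a/(8r^2)$ and dimension $N=O(r^2)$. Here $\log(N/\gamma)=O(r^{1/C})$ for large $r$. Since $C$ is arbitrary, a quasi-polynomial learner for the class runs in time $\exp(r^\zeta)$ on these examples. ∎

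### A.5. Proof of Theorem 6

Take $\ell$ and $G'$ from Lemma 16, and set $G''=\lceil G'(1+\ln\rho)\rceil$. Take $c$ from Lemma 15 with $m=G''$.

Consider the $G'$ patches of Lemma 16, and move each control point to a nearest point of $Z$. By Fact 8, each patch moves by at most $\gamma/16$. It therefore stays uniformly within $\gamma/8$ of its piece of the bag. The union of the moved patches is thus within Hausdorff distance $3\gamma/16$ of $Z$.

These moved patches are listed in step 1, survive step 2, and together cover $Z$ in the sense of step 3. By the usual analysis of greedy set cover, step 3 needs at most $G''$ patches.

Every point of a selected patch is within $\gamma/16+\gamma/4+\gamma/16<\gamma/2$ of the bag. Every point of the bag is within $\gamma/16+\gamma/4$ of a selected patch. Lemma 15 now gives the mistake bound.

For the running time, there are at most $\rho^{\ell^n}$ candidate patches. By Fact 8, each has Lipschitz constant $2^{O(\ell)}=\mathrm{poly}(1/\gamma)$, so a parameter grid of size $\mathrm{poly}(1/\gamma)$ yields its net. Steps 1–3 take time $\rho^{\ell^n}\mathrm{poly}(\rho,G,N,1/\gamma)$, which is within the stated bound. ∎
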